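\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mng}[1]{\llbracket #1\rrbracket}
\newcommand{\mmng}[1]{\mathcal{M}\llbracket #1\rrbracket}
\newcommand{\lar}[1]{\llparenthesis #1\rrparenthesis}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\Main}{\id{Main}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\sm}{\mathsf{sum}}
\newcommand{\pre}[2]{#1|_{#2}}
\newcommand{\ag}[2]{#1[#2]}
\newcommand{\To}{\Rightarrow}

\title{First Order or Random Access:\\
A Dichotomy for the Control Structure of\\
Higher-Order Constrained Horn Clauses}
\author{Claude}
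\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order constrained Horn clauses are usually solved by reduction to
first-order clauses. The general reductions either lose solutions, as
refinement types do, or store closures as data in the background theory. We
determine the control structures for which neither is necessary. The
\emph{skeleton} of a system of clauses is what remains after erasing its
individuals and constraints. We call it \emph{thin} if, for some $K$, no
closure is ever used to depth $K$ by more than $K$ of its calls. Every system
with a thin skeleton, of any order and over any constraint language with
equality, can be translated effectively into a first-order system over the
same language that is solvable in exactly the same structures. The translation
has a first-order definable solution whenever the refinement type system of
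Cathcart Burn, Ong and Ramsay succeeds. Conversely, every skeleton that is not
thin implements a write-once, random access memory. It follows that some system
with that skeleton has no first-order equivalent, and that solvability of the
systems with that skeleton is undecidable over the ordered rationals, where
first-order clauses are decidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Constrained Horn clauses give first-order program verifiers a common language
and a common stock of solvers \citep{BGMR15}. \citet{CBOR} extended the language
to higher-order logic, and proposed to solve the resulting problems by
inferring refinement types. Inference produces first-order clauses over the
same background theory, so existing solvers apply. They also showed that the
method is incomplete. Completeness can be restored by representing closures as
data, using either datatypes \citep{BMR13,PRO18} or arithmetic coding
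\citep{UTK13}, but then the first-order solver has to find invariants about
program text.

This paper asks how much of that difficulty is inherent. Which higher-order
systems can be reduced to first order exactly, with no loss of solutions and no
help from the background theory?

Consider a program that maintains two sets of integers, represented by
predicates. One starts empty and the other full, and the program repeatedly
moves an arbitrary element from the second to the first. In the following
clauses, whose variables are universally quantified, $\Main$ says that the sets
come to intersect. There is no clause for $\id{None}$.
\[
\begin{array}{l@{\qquad\quad}l}
\id{Loop}\ \id{None}\ \id{All} \To \Main
  & \mathsf{true} \To \id{All}\ x\\
\id{Loop}\ (\id{Ins}\ a\ p)\ (\id{Del}\ a\ q) \To \id{Loop}\ p\ q
  & x=a \To \id{Ins}\ a\ p\ x\\
p\ x \wedge q\ x \To \id{Loop}\ p\ q
  & p\ x \To \id{Ins}\ a\ p\ x\\
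  & x\neq a \wedge q\ x \To \id{Del}\ a\ q\ x
\end{array}
\]
The problem is solvable: the clauses have a model that refutes $\Main$. It has
no solution in the type system of \citet{CBOR}. A type for $\id{Loop}$ would
bound $p$ and $q$ by fixed formulas $\varphi(x)$ and $\psi(x)$. These would have
to be disjoint, although any integer can belong to either set.

Nevertheless, the problem is first order. The closures bound to $p$ and $q$
grow without limit, but each is called at most once, so we may guess the
argument of that call in advance. Write $L\ x\ y$ for
$\id{Loop}\ \{x\}\ \{y\}$ and $L_0\ y$ for $\id{Loop}\ \emptyset\ \{y\}$. After
dropping redundant clauses we are left with
\[
x=y \To L\ x\ y \qquad\quad
L\ a\ y \wedge y\neq a \To L_0\ y \qquad\quad
L_0\ y \To \Main ,
\]
which is solved by taking $L$ to be equality and $L_0$ to be empty. Now add the
clause $p\ x \wedge \id{Loop}\ p\ q \To \id{Loop}\ p\ q$. A closure of unbounded
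size can then be searched an unbounded number of times, and the guessing no
longer works. We shall prove that this is the only obstruction, at every order.

\paragraph{An exact reduction.}
The \emph{skeleton} of a problem is obtained by erasing its individuals and
constraints. It records the higher-order control structure and nothing else. A
skeleton is \emph{thin} if there is a $K$ such that no closure has more than $K$
calls that use code nested at least $K$ levels inside it. Neither the size of a
closure nor the total number of its calls need be bounded.

In Section~\ref{sec:reduction} we translate every problem with a thin skeleton
into a first-order problem that is solvable in exactly the same structures. We
require only that the constraint language has equality, so the result applies to
linear arithmetic. The translation describes a closure by its top $K$ levels of
code, together with a prediction of the arguments of its deep calls. Those
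arguments are described in the same way. If the problem has a refinement typing,
then its translation has a first-order definable solution.

\paragraph{The limits of reduction.}
In Section~\ref{sec:access} we show that no other skeleton admits such a
translation. A failure of thinness supplies many deep calls, but gives no
control over what they do. The main step is to show that they can be redirected,
so that the skeleton writes any number of memory cells and then reads them in
any prescribed order. Three consequences follow for every skeleton that is not
thin.
\begin{itemize}
\item Some problem with that skeleton is equivalent to no first-order problem.
\item Over $(\QQ,<)$, the solvable problems with that skeleton are not
recursively enumerable. Hence no sound type system with effectively checkable
derivations is complete for them.
\item Some fixed problem with that skeleton has NP-hard unsolvability when a
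finite background structure is given as input. For thin skeletons this question
is always in polynomial time.
\end{itemize}

The dichotomy (Theorem~\ref{thm:main}) classifies skeletons, and is about
reductions that work in every background structure. A particular problem whose
skeleton is not thin may still be easy because of its constraints, and a
particular theory may be able to code closures. Our translation finds the bound
$K$ for itself whenever there is one, but we leave open whether thinness is
decidable.

\medskip
Section~\ref{sec:clauses} recalls the clauses and their derivations, and
Section~\ref{sec:thin} defines thinness. Sections~\ref{sec:reduction}
and~\ref{sec:access} prove the two halves of the dichotomy.
Section~\ref{sec:related} discusses related work and
Section~\ref{sec:conclusion} concludes. The proof of one standard lemma is
deferred to the appendix.

\section{Higher-order constrained Horn clauses}\label{sec:clauses}

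We use the framework of \citet{CBOR}, in clausal form.

\paragraph{Sorts and constraints.}
Sorts $\sigma$ and \emph{relational} sorts $\rho$ are given by
\[
\sigma ::= \iota \mid \rho \qquad\qquad \rho ::= o \mid \sigma\to\rho .
\]
A \emph{constraint language} is a set of first-order formulas. We always assume
that it contains $\mathsf{true}$ and the equations between variables, and that
it is closed under conjunction and under substitution of variables for
variables.

\paragraph{Problems.}
A \emph{problem} $\PP$ consists of a finite set $\Delta$ of relationally sorted
unknowns, which we call \emph{symbols}, and a finite list of clauses
\begin{equation}\label{eq:clause}
\varphi \wedge M_1 \wedge \cdots \wedge M_k \To X\ x_1 \cdots x_n .
\end{equation}
Here $X\in\Delta$, the \emph{parameters} $x_i$ are distinct, and the head has
sort $o$. The \emph{atoms} $M_l$ are applicative terms of sort $o$, built from
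symbols, parameters and \emph{local} variables $\bar y$ of sort $\iota$. The
constraint $\varphi$ may mention any of the individual variables. There is a
distinguished symbol $\Main:o$ that occurs in no body. The problem is
\emph{first order} if every symbol has a sort $\iota\to\cdots\to\iota\to o$.

The problems of \citet{CBOR} are put into this form by making the goal the body
of $\Main$ and splitting disjunctions. An existentially quantified relation is
replaced, as in their Section~5, by the universal relation, which is defined by
a clause with body $\mathsf{true}$.

\paragraph{Models.}
Let $A$ be a structure for the constraint language. The \emph{monotone frame}
takes $\mmng{\iota}$ to be the universe of $A$, ordered discretely, $\mmng{o}$ to
be $\{0<1\}$, and $\mmng{\sigma\to\rho}$ to be the monotone functions, ordered
pointwise. We write $\subseteq$ for all of these orders. A \emph{model} of $\PP$
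over $A$ is a valuation $\alpha$ of $\Delta$ in this frame under which every
clause holds for all values of its variables in the frame. There is a least
model $\mu$, by the Knaster--Tarski theorem.

The problem is \emph{solvable over $A$} if some model refutes $\Main$, that is,
if $\mu(\Main)=0$. By \citet[Section~4]{CBOR}, this agrees with solvability in
the standard semantics of higher-order logic. Two problems are \emph{equivalent}
if they are solvable over the same structures. They are then equisolvable modulo
every background theory.

\paragraph{Derivations.}
A \emph{ground term} is an applicative term built from symbols and elements of
$A$. A \emph{derivation} is a finite ordered tree labelled by ground terms of
sort $o$. Each node, with label $X\,t_1\cdots t_n$, is equipped with a clause
\eqref{eq:clause} for $X$ and with values $\bar a$ for its local variables.
Writing $\theta$ for $[\bar t/\bar x,\bar a/\bar y]$, we require that
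$\varphi\theta$ holds in $A$ and that the children are labelled
$M_1\theta,\ldots,M_k\theta$. It is a derivation \emph{of} the label at its root.

\begin{lemma}[Adequacy]\label{lem:adequacy}
A ground term of sort $o$ is true in the least model iff it has a derivation.
\end{lemma}

\noindent
This is a form of the refutational completeness theorem of \citet{OW19}. A short
proof is given in Appendix~\ref{app:adequacy}.

\section{Thin skeletons}\label{sec:thin}

\paragraph{Skeletons.}
The \emph{skeleton} of a problem is obtained by deleting all constraints,
individual variables and individual arguments, and by replacing each sort
$\iota\to\rho$ by $\rho$, hereditarily. It is itself a problem, in effect a
nondeterministic higher-order recursion scheme. Erasing the individuals from a
derivation gives a derivation of the skeleton.

\paragraph{Residuals and calls.}
Fix a derivation of $\Main$, in any problem. An \emph{occurrence} is the position
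of a subterm in the label of a node, where application is a binary operation.
If $u$ is labelled $X\,t_1\cdots t_n$, then the \emph{prefix} $\pre{u}{j}$, for
$0\le j\le n$, is the occurrence of $X\,t_1\cdots t_j$, and the \emph{argument}
$\ag{u}{i}$ is the occurrence of $t_i$. Every occurrence is either a prefix or
lies within an argument, possibly being the whole of it.

The labels of the children of $u$ contain one copy of $t_i$ for each use of $x_i$
in the clause. An occurrence within $\ag{u}{i}$ has the corresponding positions
in these copies as its \emph{residuals}. We close this relation under reflexivity
and transitivity. A prefix therefore has no residual except itself, and all
residuals of an occurrence are occurrences of the same term.

A relationally sorted occurrence $e$ is what we have informally called a closure.
A \emph{call} of $e$ is a residual of $e$ that is a prefix. Distinct calls of $e$
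are at distinct nodes. An occurrence of a symbol is \emph{executed} if it has a
call.

\begin{lemma}\label{lem:through}
Let $p$ be an occurrence of a symbol within a relational occurrence $e$. Then $p$
is executed iff $e$ has a call in which the copy of $p$ is executed.
\end{lemma}
\begin{proof}
The copy of $p$ in a call of $e$ is a residual of $p$, which gives one direction.
For the other, follow a chain of residuals from $p$ to a call of $p$. While the
enclosing residual of $e$ lies within an argument, it is copied together with
$p$. At the end of the chain $p$ is not within an argument, so at some point the
residual of $e$ is a prefix.
\end{proof}

\paragraph{Thinness.}
In a term $X\,t_1\cdots t_j$ the head symbol has \emph{depth} $0$, and a symbol of
depth $h$ in some $t_i$ has depth $h+1$. Fix $K\ge1$. A prefix is \emph{deep} if it
contains an executed symbol at depth at least $K$, and \emph{shallow} otherwise.
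A derivation of $\Main$ is \emph{$K$-thin} if every relational occurrence has at
most $K$ deep calls. A skeleton is \emph{$K$-thin} if all its derivations of
$\Main$ are, and \emph{thin} if it is $K$-thin for some $K$.

Erasure sends the calls of an occurrence to distinct calls of its image, and
preserves depth and execution. So, if the skeleton of $\PP$ is $K$-thin, then so is
every derivation of $\Main$ in $\PP$, over any structure.

\begin{example}\label{ex:thin}
If the labels in the derivations of a skeleton have bounded depth then, for large
$K$, no call is deep. This covers first-order problems, and also both the
$\id{Iter}$ example and the untypable $\id{Holds}$ example of \citet{CBOR}. If each
relational parameter is used at most once in each body, then each occurrence has
at most one call. So the problem of Section~\ref{sec:intro} has a $1$-thin
skeleton. With the additional clause it is not thin, since the closure
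$\id{Ins}^{K+1}\,\id{None}$ can be called $K+1$ times, each time to depth $K$.
\end{example}

\begin{example}
The following skeleton builds a lazy list, inspects its top any number of times,
and finally forces it. Here $x:o$, $k:o\to o$ and $f:(o\to o)\to o$.
\[
\begin{array}{l@{\qquad\quad}l}
\id{Loop}\ \id{Nil}\To\Main & k\ (f\ \id{Id})\To\id{Cons}\ f\ k\\
\id{Loop}\ (\id{Cons}\ f)\To\id{Loop}\ f & \mathsf{true}\To\id{Nil}\ k\\
f\ \id{Skip}\wedge\id{Loop}\ f\To\id{Loop}\ f & \mathsf{true}\To\id{Skip}\ x\\
f\ \id{Id}\To\id{Loop}\ f & x\To\id{Id}\ x
\end{array}
\]
A single closure can be arbitrarily large and have arbitrarily many calls. The
skeleton is still $1$-thin, because the calls with argument $\id{Skip}$ are
shallow and each list is called at most once with $\id{Id}$.
\end{example}

\section{Reduction to first order}\label{sec:reduction}

Fix a problem $\PP$ and a number $K\ge1$. We construct a first-order problem
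$\PP_K$ that accounts for all the $K$-thin derivations of $\PP$.

\subsection{Summaries}

\paragraph{Partial terms.}
The following definitions are relative to a set of individuals $a$, which will
be either variables or elements of a structure. \emph{Partial terms} are the
well-sorted expressions
\[
t ::= a \mid \bot_\rho \mid Y\,t_1\cdots t_j \qquad (Y\in\Delta,\ j\ge0).
\]
We read the application $\bot\,t$ as $\bot$. We write $t\preceq t'$ if $t$ results
from $t'$ by replacing some relational subterms by $\bot$.

\paragraph{Summaries.}
A \emph{summary} of sort $\iota$ is an individual. A summary $d$ of sort
$\sigma_1\to\cdots\to\sigma_n\to o$ consists of:
\begin{itemize}
\item a partial term $\tr(d)$ of that sort, its \emph{trunk}, in which all symbols
have depth less than $K$; and
\item a list of at most $K$ \emph{promises}, each a tuple
$\langle d_1,\ldots,d_n\rangle$ of summaries of sorts $\sigma_1,\ldots,\sigma_n$.
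\end{itemize}
We identify a summary that has no promises with its trunk, and put $\tr(a)=a$. We
write $d\preceq d'$ if $\tr(d)\preceq\tr(d')$ and every promise of $d$ is a promise
of $d'$. At sort $\iota$ this is identity.

A \emph{specialised atom} is a well-sorted expression $X\,d_1\cdots d_n$ of sort $o$
whose arguments are summaries. Its \emph{shape} is obtained by replacing each
occurrence of an individual by a hole. By induction on sorts, there are finitely
many shapes and they can be listed. The symbols of $\PP_K$ are these shapes, each
taking one individual argument for each hole. A specialised atom is thus a
first-order atom. The distinguished symbol is again $\Main$.

\paragraph{Annotations.}
An \emph{annotation} of the clause \eqref{eq:clause} assigns a summary $d_x$ to each
parameter or local variable $x$, and a summary $d_N$ to each position $N$ of a
subterm in its atoms. It must meet the following conditions, and it includes the
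choices made in meeting them. Some choices incur an \emph{obligation}, which is a
specialised atom.
\begin{enumerate}[({A}1)]
\item If $N$ is a use of a variable $x$, then $d_N\preceq d_x$. If $N$ is a use of a
symbol $Y$, then $d_N\preceq Y$.
\item If $N=N_1\,N_2$, then $\tr(d_N)\preceq\tr(d_{N_1})\ \tr(d_{N_2})$.
\item If $N=N_1\,N_2$ then, for each promise $\langle\bar d\rangle$ of $d_N$, a summary
$c\preceq d_{N_2}$ is chosen. Either $\langle c,\bar d\rangle$ is a promise of
$d_{N_1}$, or a partial term $Y\,\bar t\preceq\tr(d_{N_1})$ is chosen and
$Y\,\bar t\ c\ \bar d$ is an obligation.
\item If $N$ is one of the atoms $M_l$, then either $d_N$ has the empty promise
$\langle\rangle$, or $\tr(d_N)$ is not $\bot$ and is an obligation.
\end{enumerate}
Condition (A3) says that a promise is either passed on to the function part of
the application, or else checked at once against the code that is still known.

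\paragraph{The first-order problem.}
For each clause of $\PP$, and each annotation of it whose individuals are
variables, $\PP_K$ has the clause
\[
\varphi' \wedge O_1\wedge\cdots\wedge O_r \To X\ d_{x_1}\cdots d_{x_n}.
\]
Here the $O_i$ are the obligations, and $\varphi'$ results from $\varphi$ by
replacing each individual variable $z$ by $d_z$. Repeated variables in the head
are separated by adding equations. An annotation consists of boundedly many
summaries, so there are finitely many such clauses up to renaming. Hence $\PP_K$
is a first-order problem over the same constraint language, computable from $\PP$
and $K$.

An annotation whose individuals are elements of $A$ determines a ground instance
of one of these clauses: name its distinct elements by distinct variables.

\subsection{Soundness and completeness}

Let $\alpha$ be a valuation of $\Delta$ over $A$. A partial term over $A$ has an evident
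meaning under $\alpha$, with $\bot$ denoting the empty relation. The promise
$\langle\bar d\rangle$ denotes the least monotone relation that holds of
$\mng{\bar d}$. A relational summary denotes the union of its trunk and its
promises. By monotonicity, $d\preceq d'$ implies $\mng{d}\subseteq\mng{d'}$.

\begin{lemma}\label{lem:sound}
Let $\alpha$ be a model of $\PP$ over $A$. Interpreting each specialised atom
$X\,\bar d$ by $\alpha(X)(\mng{\bar d})$ gives a model of $\PP_K$ over $A$.
\end{lemma}
\begin{proof}
Take a clause of $\PP_K$ and values for its variables that make $\varphi'$ and the
obligations true. Extend $\alpha$ to $\beta$ by $\beta(x)=\mng{d_x}$. We show that
$\mng{d_N}\subseteq\mng{N}(\beta)$, by induction on $N$.

For variables and symbols this is (A1). Let $N=N_1\,N_2$. The trunk of $d_N$ is
included in $\mng{N}(\beta)$ by (A2), the induction hypothesis and monotonicity.
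Consider a promise $\langle\bar d\rangle$ of $d_N$. In either case of (A3),
$\mng{d_{N_1}}$ holds of $\mng{c},\mng{\bar d}$. Since
$\mng{d_{N_1}}\subseteq\mng{N_1}(\beta)$ and $\mng{c}\subseteq\mng{N_2}(\beta)$, the
relation $\mng{N}(\beta)$ holds of $\mng{\bar d}$, and so includes the promise.

By (A4), all the atoms $M_l$ are true under $\beta$. So is $\varphi$. As $\alpha$ is a
model, $\alpha(X)$ holds of $\mng{d_{x_1}},\ldots,\mng{d_{x_n}}$.
\end{proof}

\paragraph{The summary of an occurrence.}
For the converse, fix a $K$-thin derivation of $\Main$ over $A$. Say that a relational
occurrence $e$ \emph{keeps} a symbol within it if the copy of that symbol in some
shallow call of $e$ is executed. Kept symbols have depth less than $K$ in $e$.

We define a summary $\sm(e)$ by induction on the sort of $e$. If $e$ is an occurrence
of an individual, then $\sm(e)$ is that individual. Otherwise, the trunk of $\sm(e)$
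is obtained by pruning the term at $e$. To prune $Y\,t_1\cdots t_j$, return $\bot$ if
this $Y$ is not kept by $e$, and otherwise prune each relational $t_i$. The promises
of $\sm(e)$ are the tuples
\[
\langle \sm(\ag{u}{j+1}),\ldots,\sm(\ag{u}{n})\rangle ,
\]
one for each deep call $\pre{u}{j}$ of $e$, where $n$ is the number of arguments of
$u$. We list them in the preorder of their nodes. There are at most $K$ of them,
and their components have smaller sorts than $e$.

\begin{lemma}\label{lem:summaries}
\leavevmode
\begin{enumerate}[(i)]
\item If $e'$ is a residual of $e$, then $\sm(e')\preceq\sm(e)$.
\item Let $\pre{u}{j}$ be shallow, with head $Y$. Then each relational $\ag{u}{i}$ with
$i\le j$ has only shallow calls and keeps exactly its executed symbols, and
\[
\sm(\pre{u}{j}) = Y\ \sm(\ag{u}{1})\cdots\sm(\ag{u}{j}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), every call of $e'$ is a call of $e$. For (ii), a deep call of $\ag{u}{i}$
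would give an executed symbol of depth greater than $K$ in $\pre{u}{j}$. So all its
calls are shallow and $\sm(\ag{u}{i})$ has no promises. By Lemma~\ref{lem:through},
$\ag{u}{i}$ keeps exactly its executed symbols. So does $\pre{u}{j}$, whose only call
is itself, and its head is executed. The equation follows.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\Main$ has a $K$-thin derivation in $\PP$ over $A$, then $\PP_K$ is not solvable
over $A$.
\end{lemma}
\begin{proof}
For a node $v$ with head $X$ and $n$ arguments, let $\mathsf{at}(v)$ be the
specialised atom $X\ \sm(\ag{v}{1})\cdots\sm(\ag{v}{n})$. We show that
$\mathsf{at}(v)$ is true in every model of $\PP_K$ over $A$, by induction from the
leaves. At the root it is $\Main$.

We annotate the clause used at $v$. Let $d_{x_i}=\sm(\ag{v}{i})$, and let $d_y$ be the
value chosen for the local variable $y$. Each position $N$ in an atom determines an
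occurrence $e_N$ in the label of a child of $v$. Let $d_N=\sm(e_N)$. It suffices to
meet (A1)--(A4) in such a way that every obligation is $\mathsf{at}(u)$ for a proper
descendant $u$ of $v$.
\begin{enumerate}[({A}1)]
\item If $N$ is a use of $x_i$, then $e_N$ is a residual of $\ag{v}{i}$ and
Lemma~\ref{lem:summaries}(i) applies. Local variables are immediate. If $N$ is a
symbol $Y$, then all calls of $e_N$ are shallow because $K\ge1$, so $d_N$ is $Y$ or
$\bot$.

\item Let $N=N_1\,N_2$, and write $e,e_1,e_2$ for the three occurrences. If
$\pre{u}{j}$ is a call of $e$, then $\pre{u}{j-1}$ is a call of $e_1$ and $\ag{u}{j}$ is
a residual of $e_2$. Suppose that $e$ keeps a symbol $p$ because of the shallow call
$\pre{u}{j}$. If $p$ lies in $e_1$ then $e_1$ keeps it, since $\pre{u}{j-1}$ is also
shallow. If $p$ lies in $e_2$ then $\ag{u}{j}$ keeps its copy, by
Lemma~\ref{lem:summaries}(ii), and hence $e_2$ keeps $p$. This gives the required
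inequality of trunks.

\item Let the promise $\langle\bar d\rangle$ come from the deep call $\pre{u}{j}$ of $e$.
Choose $c=\sm(\ag{u}{j})$, so that $c\preceq\sm(e_2)$ by
Lemma~\ref{lem:summaries}(i). If $\pre{u}{j-1}$ is deep, then
$\langle c,\bar d\rangle$ is a promise of $\sm(e_1)$. If it is shallow, choose the
partial term $\sm(\pre{u}{j-1})$. It is below $\tr(\sm(e_1))$ by part (i) of the
lemma, and by part (ii) the obligation is $\mathsf{at}(u)$. The node $u$ is a proper
descendant of $v$, because $e$ lies in a child of $v$.

\item If $N$ is an atom, then $e_N$ is the whole label of a child $w$, and is its own
only call. If it is deep, then $d_N$ has the empty promise. If it is shallow, then
$d_N=\mathsf{at}(w)$ by Lemma~\ref{lem:summaries}(ii).\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:reduction}
If the skeleton of $\PP$ is $K$-thin, then $\PP$ is equivalent to the first-order
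problem $\PP_K$.
\end{theorem}
\begin{proof}
If $\PP$ is solvable over $A$, then so is $\PP_K$ by Lemma~\ref{lem:sound}. Otherwise
$\Main$ has a derivation, by Lemma~\ref{lem:adequacy}. It is $K$-thin, so
Lemma~\ref{lem:complete} applies.
\end{proof}

\subsection{Comparison with refinement types}

A first-order solver looks for a solution that it can write down. We check that
the translation preserves the solutions that refinement types provide.

We use the following facts from \citet[Section~5]{CBOR}. A refinement type $T$
consists of a type $T_i$ for each relational argument and a constraint $\varphi$ on
the result, which may depend on the preceding individual arguments. Its largest
element $\lar{T}$ is the relation given by
\begin{equation}\label{eq:type}
\lar{T}(\bar r)=1 \quad\text{iff}\quad
\varphi \text{ holds, or } r_i\not\subseteq\lar{T_i}\text{ for some relational } r_i .
\end{equation}
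Both $\lar{T}$ and the predicate ``$r\not\subseteq\lar{T}$'' are definable by
recursion-free $\lambda$-terms, built from constraints, negated constraints,
$\wedge$, $\vee$ and $\exists_\iota$. Call $\PP$ \emph{typable} modulo a theory if some
environment $\Gamma$ types its clauses and gives $\Main$ the type
$o\langle\mathsf{false}\rangle$. In that case, over each model of the theory,
$X\mapsto\lar{\Gamma(X)}$ is a model of $\PP$ that refutes $\Main$.

\begin{proposition}\label{prop:types}
If $\PP$ is typable modulo a theory then, for each $K$, there are first-order formulas
that define a solution of $\PP_K$ in every model of that theory.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:sound} to the model $X\mapsto\lar{\Gamma(X)}$. By
\eqref{eq:type}, it suffices to express $\mng{d}\subseteq\lar{T}$ by a first-order
formula in the individuals of $d$ and the free variables of $T$. We use induction on
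the sort, and treat the trunk and each promise separately.

A promise $\langle\bar d\rangle$ is included in $\lar{T}$ iff $\lar{T}$ holds of
$\mng{\bar d}$. This is first order by \eqref{eq:type} and the induction hypothesis.
In the trunk, replace each symbol $Y$ by the term defining $\lar{\Gamma(Y)}$ and each
$\bot$ by $\lambda\bar x.\,\mathsf{false}$. Apply the term defining non-inclusion in
$\lar{T}$ to the result. This gives a term of sort $o$ whose free variables are
individuals, and its normal form is a first-order formula, which we negate.
\end{proof}

\noindent
The converse fails. The untypable problem $\PP$ of Section~\ref{sec:intro} is
equivalent to $\PP_1$. Its constraints use only equality, so the least model of
$\PP_1$ over the integers is invariant under all permutations. It is therefore
definable without quantifiers.

\section{Random access}\label{sec:access}

Fix a skeleton $S$. We now show that, if $S$ is not thin, then constraints can use its
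closures as a memory.

\subsection{Cells and machines}

\paragraph{Cells.}
In a derivation of $\Main$ in $S$, a \emph{cell} is a pair consisting of a node $v$ and
the position of an application in the body of the clause used at $v$. We say that $v$
\emph{creates} the cell. Cells are ordered by the preorder of their nodes, and then by
a fixed order on the positions in each clause.

A cell determines an occurrence of an application in a child of $v$. Every occurrence
of an application is a residual of exactly one such occurrence, and so has a cell. A
node $u$ with $n$ arguments \emph{reads} the cells of $\pre{u}{1},\ldots,\pre{u}{n}$.
Occurrences with the same cell are occurrences of the same term. In particular, if
one application lies strictly within another, then their cells differ.

\paragraph{The generic problem.}
We define a problem $S^*$ that attaches an individual to each cell, and another, its
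\emph{state}, to each node. Sorts are translated by
\[
o^*=\iota\to o \qquad\qquad (\rho_1\to\rho_2)^*=\iota\to\rho_1^*\to\rho_2^* .
\]
On terms, put $(M\,N)^*=M^*\,y\,N^*$, with a new local variable $y$ for each
application. A clause $c$ of $S$, say $M_1\wedge\cdots\wedge M_k\To X\,x_1\cdots x_n$,
becomes
\[
R_c(\bar z,\bar y,s,s_1,\ldots,s_k)\wedge M_1^*\,s_1\wedge\cdots\wedge M_k^*\,s_k
\;\To\; X\ z_1\,x_1\cdots z_n\,x_n\ s ,
\]
where $R_c$ is a new relation symbol of the constraint language. As an exception,
$\Main$ retains the sort $o$, and in its clauses $s$ is local. The skeleton of $S^*$ is
$S$. At each node, $\bar z$ holds the values of the cells read and $\bar y$ holds the
values of the cells created.

\paragraph{Machines.}
A \emph{machine} has a set $V$ of cell values and a set $Q$ of configurations, some
initial and some final. For each clause $c$ it has a \emph{step} relation, between a
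configuration, the values $\bar z$ read, the values $\bar y$ created, and a next
configuration.

A machine induces a structure, on any universe that contains copies of $V$ and
$Q\times Q$. The relation $R_c(\bar z,\bar y,s,s_1,\ldots,s_k)$ holds iff, for some
$q,q_0,\ldots,q_k$,
\[
s=(q,q_k),\qquad s_l=(q_{l-1},q_l)\ \text{ for } 1\le l\le k,
\]
and there is a step for $c$ from $q$ to $q_0$ that reads $\bar z$ and creates $\bar y$.
In the clauses for $\Main$ we also require $q$ to be initial and $q_k$ to be final.

By induction on a subtree, its nodes can be given states, with $(q,q')$ at its root,
iff there is a run from $q$ to $q'$ that makes one step for each of its nodes in
preorder. So, by Lemma~\ref{lem:adequacy}, $S^*$ is unsolvable over the induced
structure iff the machine \emph{accepts}: for some derivation of $\Main$ in $S$ and some
values of its cells, there is such a run from an initial to a final configuration.

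\subsection{Access patterns}

An \emph{access pattern} $\pi$ consists of a number $m\ge1$ and a non-empty word
$i_1\cdots i_L$ over $\{1,\ldots,m\}$. We say that $S$ \emph{realises} $\pi$ if some
derivation of $\Main$ has cells $b_1<\cdots<b_m$ and nodes $w_1<\cdots<w_L$, in
preorder, such that all the $b_i$ are created at nodes before $w_1$, and $w_r$ reads
$b_{i_r}$ for every $r$.

\begin{lemma}\label{lem:realise}
It is decidable whether a given skeleton realises a given access pattern.
\end{lemma}
\begin{proof}
Use a machine with values $0,\ldots,m$ and configurations $0,\ldots,m+L$, of which $0$
is initial and $m+L$ is final. From $q<m$ it moves to $q'$, where $q\le q'\le m$, if the
non-zero values created are $q+1,\ldots,q'$ in that order. From $q\ge m$ it requires
all values created to be $0$. It may then stay at $q$ or, if $q=m+r-1$ and it reads the
value $i_r$, move to $q+1$. This machine accepts iff $\pi$ is realised. We may take the
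induced structure to be finite, and then the least model of $S^*$ can be computed.
\end{proof}

The next lemma is the heart of the lower bound. A closure with many deep calls has
many cells, each read on behalf of a different call. A finite model cannot tell all
of these cells apart. So we can exchange one for another, independently in each call,
while preserving a finite-state property of the derivation.

\begin{lemma}[Redirection]\label{lem:redirect}
From $S$ and an access pattern $\pi$ one can compute a number $K$ such that $S$ is
$K$-thin or realises $\pi$.
\end{lemma}
\begin{proof}
Let $\pi$ be $i_1\cdots i_L$ over $\{1,\ldots,m\}$. Consider the machine with
$V=Q=\{0,\ldots,L\}$ that requires every value created to be $0$. In configuration $q$
it may stay at $q$ or, if it reads the value $q+1$, move to $q+1$. Its initial and final
configurations will not matter. Let $F$ be a finite structure that it induces. A
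subtree has a run from $0$ to $L$ iff it creates only zeros and has nodes
$w_1<\cdots<w_L$ such that $w_r$ reads the value $r$.

Let $H$ be the largest size of $\mmng{\rho^*}$ over $F$, as $\rho$ ranges over the
subexpressions of the sorts of $S$. Let $n\ge1$ bound the number of arguments of every
symbol of $S$. Put
\[
K=H^L\cdot\max(m,nL).
\]
Suppose that some derivation $\delta$ of $\Main$ is not $K$-thin. Then an occurrence $e$,
at a node $v$, has more than $K$ deep calls. Choose $K$ of them,
$\kappa_1,\ldots,\kappa_K$. Since $e$ has several calls, it lies within an argument of
$v$. Write the label of $v$ as $C[t]$, where $t$ is the term at $e$, and let $\rho$ be the
sort of $t$.

\smallskip\noindent\emph{A cell for each call.}
Each $\kappa_h$ contains an executed symbol of depth at least $K$. Within $\kappa_h$, this
symbol lies inside at least $K$ nested applications. Their cells are distinct, and each
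of them has a call, by Lemma~\ref{lem:through}. We can therefore choose greedily an
application within each $\kappa_h$, with cell $a_h$ and a call at a node $u_h$, so that
$a_1,\ldots,a_K$ are distinct. The node $u_h$ reads $a_h$.

\smallskip\noindent\emph{Indistinguishable cells.}
For a cell $a$ and $1\le r\le L$, let $t^{a,r}$ be the ground term of $S^*$ over $F$
obtained from $t$ by inserting the value $r$ at the applications with cell $a$, and $0$
at all other applications. Let $t^0$ and $C^0$ be obtained by inserting $0$ everywhere.
Extend $S^*$ by a symbol $\id{Or}$, with clauses
\[
f_r\ \bar x\To\id{Or}\ f_0\cdots f_L\ \bar x \qquad (0\le r\le L),
\]
where each $f_r$ has sort $\rho^*$. Let $\mu$ be the least model of the extension over
$F$. Colour each index $h$ by the tuple of the meanings under $\mu$ of
$t^{a_h,1},\ldots,t^{a_h,L}$. There are at most $H^L$ colours, so some colour class $I$
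has at least $\max(m,nL)$ members. For cells $c_1,\ldots,c_L$, define the ground atom
\[
E(c_1,\ldots,c_L)\;=\;C^0\bigl[\,\id{Or}\ t^0\ t^{c_1,1}\cdots t^{c_L,L}\,\bigr]\ (0,L).
\]
By compositionality, it has the same truth value under $\mu$ for all choices of
$c_1,\ldots,c_L$ from $\{a_h\mid h\in I\}$, with repetitions allowed.

\smallskip\noindent\emph{One choice is derivable.}
A node reads at most $n$ cells, so there are $h_1,\ldots,h_L\in I$ with
$u_{h_1}<\cdots<u_{h_L}$ in preorder. We derive $E(a_{h_1},\ldots,a_{h_L})$ by following
the subtree of $\delta$ at $v$ and giving each new cell the value $0$. Each call of $e$ now
begins with an extra step that unfolds $\id{Or}$. There we select alternative $r$ if the
call is $\kappa_{h_r}$, and alternative $0$ if it is none of these. The node $u_{h_r}$ then
reads the value $r$. So there is a run from $0$ to $L$, and it supplies the states.

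\smallskip\noindent\emph{Redirecting the calls.}
Choose $b_1<\cdots<b_m$ from $\{a_h\mid h\in I\}$. By the last two steps and
Lemma~\ref{lem:adequacy}, $E(b_{i_1},\ldots,b_{i_L})$ has a derivation. In it, contract
the steps that unfold $\id{Or}$, replace each remaining copy of the $\id{Or}$ term by
$t$, and erase the individuals. The result is a derivation of $C[t]$ in $S$. Put it in
place of the subtree of $\delta$ at $v$.

The run from $0$ to $L$ gives nodes $w_1<\cdots<w_L$ in the new subtree such that $w_r$
read the value $r$ before the erasure. Only zeros were created, so this value came from
$t^{b_{i_r},r}$, at an application with cell $b_{i_r}$. Thus $w_r$ reads $b_{i_r}$.
Finally, the $b_i$ are cells of applications in the label of $v$. They were created at
proper ancestors of $v$, and hence before $w_1$. So $S$ realises $\pi$.
\end{proof}

\subsection{The dichotomy}

Over $(\QQ,<)$ we take the constraints to be the quantifier-free formulas. Solvability
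of first-order problems is then decidable \citep{KKR95}: the theory has effective
quantifier elimination and finitely many definable relations of each arity, so the
iteration that computes the least model terminates.

\begin{lemma}\label{lem:counter}
Suppose that $S$ realises every access pattern. From a two-counter program one can
compute a number $d$ and quantifier-free definitions, in $(\QQ,<)$, of relations $R_c$ on
$\QQ^d$, such that $S^*$ is unsolvable over the resulting structure iff the program halts
when started with both counters zero.
\end{lemma}
\begin{proof}
We describe a machine. A cell value is a pair $(\ell,h)$ of rationals, and is a
\emph{link} if $\ell<h$. A configuration consists of a program location and rationals
$z,g,c_1,c_2$. The location is coded by which of finitely many further rationals are
equal to $z$. Initial configurations have the starting location and $z=g=c_1=c_2$. Final
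configurations have the halting location.

A step first examines the values created, in order. Each link among them must have
$\ell=g$, and causes $g$ to be set to $h$. The step then either does nothing more, or
executes the current instruction as follows. A zero test compares $c_j$ with $z$. An
increment of $c_j$ requires a link $(c_j,h)$ among the values read, and sets $c_j$ to $h$.
A decrement requires a link $(\ell,c_j)$ among them, and sets $c_j$ to $\ell$.

Values and pairs of configurations can be padded to tuples of a common length $d$. The
induced relations are first-order definable in $(\QQ,<)$, and we eliminate the
quantifiers.

In an accepting run, the links created are $(g_0,g_1),(g_1,g_2),\ldots$ for some
$z=g_0<g_1<\cdots$. Every cell that is read has been created. So each counter always holds
some $g_i$, which represents the number $i$, and the instructions are executed faithfully.
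Hence the program halts.

Conversely, suppose that it halts after $L$ instructions with its counters never above
$m$, where we may assume $L,m\ge1$. Let $i_r=i$ if the $r$th instruction moves a counter
between $i-1$ and $i$, and let $i_r=1$ otherwise. Take a derivation that realises this
pattern. Give $b_i$ the value $(i-1,i)$ and every other cell the value $(0,0)$. Start with
$z=0$ and execute the $r$th instruction at $w_r$. This is an accepting run.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:main}
For every skeleton $S$, the following are equivalent.
\begin{enumerate}[(i)]
\item $S$ is thin.
\item Some access pattern is not realised by $S$.
\item Every problem with skeleton $S$, over any constraint language with equality, is
equivalent to a first-order problem over the same language.
\item Solvability over $(\QQ,<)$ is decidable for the problems with skeleton $S$.
\item The problems with skeleton $S$ that are solvable over $(\QQ,<)$ are recursively
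enumerable.
\end{enumerate}
Moreover, there is a single algorithm that, given a problem, halts iff its skeleton is
thin, and then returns an equivalent first-order problem over the same language.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:redirect} shows that (ii) implies (i). By Theorem~\ref{thm:reduction}, (i)
implies (iii). It also implies (iv), because $\PP_K$ is computable from $\PP$. Clearly (iv)
implies (v). It remains to show that (iii) and (v) both fail if $S$ realises every pattern.
\begin{itemize}
\item Given a two-counter program, take the definitions of Lemma~\ref{lem:counter}. In
$S^*$, replace each individual variable by $d$ variables and each $R_c$ by its definition.
This is a problem over $(\QQ,<)$ with skeleton $S$, and it is solvable iff the program does
not halt. The programs that do not halt are not recursively enumerable \citep{Min67}, so
(v) fails.
\item Suppose that $S^*$ were equivalent to a first-order problem. Making the same
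replacements in that fixed problem would reduce non-halting to first-order solvability
over $(\QQ,<)$, which is decidable. So (iii) fails.
\end{itemize}
The algorithm uses Lemma~\ref{lem:realise} to search for a pattern that the skeleton does
not realise. It finds one iff the skeleton is thin. It then computes $K$ by
Lemma~\ref{lem:redirect} and returns $\PP_K$.
\end{proof}

The same boundary appears over finite data. Fix a problem, and let the input be a finite
structure, given by its tables.

\begin{corollary}\label{cor:finite}
If $S$ is thin then, for each problem with skeleton $S$, solvability over a given finite
structure is decidable in polynomial time. If $S$ is not thin, then unsolvability of $S^*$
over a given finite structure is NP-hard.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:reduction}, since the least model of a fixed
first-order problem is computable in polynomial time.

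For the second, take a propositional formula in conjunctive normal form, with $m$ variables
and $L$ occurrences of literals. Use a machine whose values are a blank and the pairs
$(i,b)$, with $1\le i\le m$ and $b$ a truth value. It checks that exactly $m$ non-blank
values are created and that the $i$th has first component $i$. After the last of these, each
step may idle or may evaluate the next literal, by reading a pair for its variable. One bit
records whether the current disjunction is already satisfied, and must be set when that
disjunction ends. The machine accepts when all literals have been evaluated.

An accepting run gives a satisfying assignment. Conversely, $S$ realises every pattern by
Theorem~\ref{thm:main}, including the one that lists the variables of the $L$ literals, so
a satisfying assignment gives an accepting run. There are polynomially many values and
configurations, and the arities of the $R_c$ are fixed. So the induced structure is
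computable in polynomial time.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Higher-order constrained Horn clauses.}
The framework, its monotone semantics and the type system that we compare against are due
to \citet{CBOR}. \citet{OW19} prove resolution refutationally complete. They also give a
complete translation into first-order logic, and \citet{PRO18} give one by
defunctionalisation, following \citet{Rey72} and \citet{BMR13}. These translations apply to
all problems, but add first-order representations of closures. Theorem~\ref{thm:main}
identifies the skeletons for which this addition can be avoided. Decidable fragments have
been obtained by restricting constraints, sorts or the shape of clauses
\citep{OW19,CBORW21,JJR23}. Our reduction leaves the constraints and sorts unrestricted.

\paragraph{Refinement types.}
Inference in the style of \citet{RKJ08} reduces higher-order verification to a search for
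first-order invariants. \citet{UTK13} obtain relative completeness by adding integer
parameters that can code closures. Refinement types prove solvability soundly for every
problem. In contrast, solvability of $\PP_K$ excludes only the $K$-thin derivations in
general, which is why our algorithm first certifies $K$.

\paragraph{Removing higher-order functions.}
Each half of a summary has a history. Specialising a function to the known code of its
arguments is the basis of higher-order removal \citep{CD96,MR09}, and our trunks are a form
of it. Promises are prophecy variables in the sense of \citet{AL91}, which \citet{MTK20} use
to eliminate mutable references from Horn encodings of Rust programs. They can also be read
as intersection types of bounded width, like those of higher-order model checking
\citep{Kob13}. \citet{Kan07} reduces parsing for grammars of almost linear $\lambda$-terms to
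Datalog by using types in a related way. Our contribution on this side is to nest the two
descriptions inside one another, and to prove that the combination covers every skeleton
that admits an exact reduction.

\paragraph{Higher-order model checking and infinite data.}
Recursion schemes over a finite alphabet have decidable monadic second-order theories
\citep{Ong06}. The use of a finite model to capture an automaton, on which
Lemma~\ref{lem:redirect} relies, is a standard technique of that subject \citep{Aeh07,SW15}.
Unboundedly many names are known to cause undecidability, both for B\"ohm trees with binders
\citep{CM13} and for higher-order pushdown automata over infinite alphabets \citep{MRT17}.
Those results exhibit particular undecidable systems, whereas our lower bound applies to
every skeleton that is not thin. \citet{JM26} study first-order formulas generated by
recursion schemes. Their formulas use a fixed finite set of variable names, while the
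closures considered here can retain unboundedly many individuals.

\section{Conclusion and future work}\label{sec:conclusion}

The control structure of a system of higher-order constrained Horn clauses is of one of two
kinds. Either it can be eliminated exactly, in every background structure, or it provides a
write-once memory with random access. In the first case, the incompleteness of refinement
types can be overcome without changing the theory. In the second, no sound and effective
proof method is complete, even for order constraints.

Two questions remain. The first is whether thinness is decidable. Theorem~\ref{thm:main}
shows only that it is semi-decidable. The second concerns practice. We have not implemented
the translation, and both the bound of Lemma~\ref{lem:redirect} and the number of shapes are
very large in general. A solver would obtain $K$ from simple conditions, such as those of
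Example~\ref{ex:thin}, and generate only the shapes reachable from $\Main$. It would be useful
to know how far such a solver can be combined with refinement types, using summaries for the
thin parts of a program and types for the rest.

\begin{thebibliography}{99}\small

\bibitem[Abadi and Lamport(1991)]{AL91}
M.~Abadi and L.~Lamport. The existence of refinement mappings.
\emph{Theoretical Computer Science} 82(2), 1991.

\bibitem[Aehlig(2007)]{Aeh07}
K.~Aehlig. A finite semantics of simply-typed lambda terms for infinite runs of automata.
\emph{Logical Methods in Computer Science} 3(3), 2007.

\bibitem[Bj{\o}rner et~al.(2013)]{BMR13}
N.~Bj{\o}rner, K.~McMillan and A.~Rybalchenko. Higher-order program verification as
satisfiability modulo theories with algebraic data-types. arXiv:1306.5264, 2013.

\bibitem[Bj{\o}rner et~al.(2015)]{BGMR15}
N.~Bj{\o}rner, A.~Gurfinkel, K.~McMillan and A.~Rybalchenko. Horn clause solvers for program
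verification. In \emph{Fields of Logic and Computation II}, 2015.

\bibitem[Cathcart~Burn et~al.(2017)]{CBOR}
T.~Cathcart Burn, C.-H.~L. Ong and S.~J. Ramsay. Higher-order constrained Horn clauses and
refinement types. arXiv:1705.06216, 2017.

\bibitem[Cathcart~Burn et~al.(2021)]{CBORW21}
T.~Cathcart Burn, C.-H.~L. Ong, S.~J. Ramsay and D.~Wagner. Initial limit Datalog: a new
extensible class of decidable constrained Horn clauses. In \emph{LICS}, 2021.

\bibitem[Chin and Darlington(1996)]{CD96}
W.-N. Chin and J.~Darlington. A higher-order removal method.
\emph{Lisp and Symbolic Computation} 9(4), 1996.

\bibitem[Clairambault and Murawski(2013)]{CM13}
P.~Clairambault and A.~S. Murawski. B\"ohm trees as higher-order recursive schemes.
In \emph{FSTTCS}, 2013.

\bibitem[Jin and Mathur(2026)]{JM26}
Z.~Jin and U.~Mathur. Higher-order generation of first-order theories. arXiv:2611.34714, 2026.

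\bibitem[Jochems et~al.(2023)]{JJR23}
J.~Jochems, E.~Jones and S.~J. Ramsay. Higher-order MSL Horn constraints. In \emph{POPL}, 2023.

\bibitem[Kanazawa(2007)]{Kan07}
M.~Kanazawa. Parsing and generation as Datalog queries. In \emph{ACL}, 2007.

\bibitem[Kanellakis et~al.(1995)]{KKR95}
P.~C. Kanellakis, G.~M. Kuper and P.~Z. Revesz. Constraint query languages.
\emph{Journal of Computer and System Sciences} 51(1), 1995.

\bibitem[Kobayashi(2013)]{Kob13}
N.~Kobayashi. Model checking higher-order programs. \emph{Journal of the ACM} 60(3), 2013.

\bibitem[Matsushita et~al.(2020)]{MTK20}
Y.~Matsushita, T.~Tsukada and N.~Kobayashi. RustHorn: CHC-based verification for Rust
programs. In \emph{ESOP}, 2020.

\bibitem[Minsky(1967)]{Min67}
M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[Mitchell and Runciman(2009)]{MR09}
N.~Mitchell and C.~Runciman. Losing functions without gaining data: another look at
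defunctionalisation. In \emph{Haskell Symposium}, 2009.

\bibitem[Murawski et~al.(2017)]{MRT17}
A.~S. Murawski, S.~J. Ramsay and N.~Tzevelekos. Reachability in pushdown register automata.
\emph{Journal of Computer and System Sciences} 87, 2017.

\bibitem[Ong(2006)]{Ong06}
C.-H.~L. Ong. On model-checking trees generated by higher-order recursion schemes.
In \emph{LICS}, 2006.

\bibitem[Ong and Wagner(2019)]{OW19}
C.-H.~L. Ong and D.~Wagner. HoCHC: a refutationally complete and semantically invariant
system of higher-order logic modulo theories. In \emph{LICS}, 2019.

\bibitem[Pham et~al.(2018)]{PRO18}
L.~Pham, S.~J. Ramsay and C.-H.~L. Ong. Defunctionalization of higher-order constrained Horn
clauses. arXiv:1810.03598, 2018.

\bibitem[Reynolds(1972)]{Rey72}
J.~C. Reynolds. Definitional interpreters for higher-order programming languages.
In \emph{ACM Annual Conference}, 1972.

\bibitem[Rondon et~al.(2008)]{RKJ08}
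P.~M. Rondon, M.~Kawaguchi and R.~Jhala. Liquid types. In \emph{PLDI}, 2008.

\bibitem[Salvati and Walukiewicz(2015)]{SW15}
S.~Salvati and I.~Walukiewicz. Using models to model-check recursive schemes.
\emph{Logical Methods in Computer Science} 11(2), 2015.

\bibitem[Unno et~al.(2013)]{UTK13}
H.~Unno, T.~Terauchi and N.~Kobayashi. Automating relatively complete verification of
higher-order functional programs. In \emph{POPL}, 2013.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:adequacy}}\label{app:adequacy}

A term that has a derivation is true in every model, by induction on the derivation.

For the converse, define a relation $r\lhd t$ between elements of $\mmng{\sigma}$ and ground
terms of sort $\sigma$. At $\iota$ it is equality. At $o$ it holds if $r=0$ or $t$ has a
derivation. At $\sigma\to\rho$ it holds if $r(r')\lhd t\,t'$ whenever $r'\lhd t'$. By induction
on the sort, for each relational $t$ the set $\{r\mid r\lhd t\}$ is downward closed and closed
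under arbitrary joins. Let $\alpha(X)$ be the largest $r$ with $r\lhd X$.

We claim that $\alpha$ is a model. Take a clause \eqref{eq:clause}. Let $b$ be the monotone
relation that holds of $\bar r$ iff, for some $\bar a$, the body is true under
$\alpha[\bar x\mapsto\bar r,\bar y\mapsto\bar a]$. Suppose that $b$ holds of $\bar r$, with
witnesses $\bar a$, and that $\bar r\lhd\bar t$. Application preserves $\lhd$, so each
$M_l[\bar t/\bar x,\bar a/\bar y]$ has a derivation. Hence so does $X\,\bar t$. Thus $b\lhd X$,
which gives $b\subseteq\alpha(X)$ and proves the claim.

It follows that $\mu(X)\subseteq\alpha(X)$, and so $\mu(X)\lhd X$, for every symbol $X$.
Therefore $\mng{t}(\mu)\lhd t$ for every ground term $t$. At sort $o$ this is the required
implication. \qed

\end{document}
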